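# Executing Gradient Ascent via Posterior Sampling Is Consistent but Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PS-BAX, the posterior sampling method for Bayesian algorithm execution, when its base algorithm is gradient ascent from a fixed starting point. The method then evaluates only the endpoints of sampled trajectories, although the true endpoint depends on the whole trajectory. For gradient flow under a Matérn prior of smoothness $\nu>2$, we show that the evaluations nevertheless accumulate at every point of the true trajectory, so PS-BAX is consistent. However, in dimension at least two, every estimator based on $n$ such evaluations misses the reachable local maximum with probability at least $(\log n)^{-\nu/2-o(1)}$, even without noise. For any finite running time of the flow, the error lies between two negative powers of $\log n$, whereas uniform sampling converges polynomially. Giving PS-BAX the whole trajectory as its target set removes the problem. The error becomes at most $n^{-\nu/(4\nu+2)+o(1)}$, with an exponent independent of the dimension.

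## 1 Introduction

When a function is expensive and its domain is large, a realistic goal is to find where a local optimizer would go from a given design. This is an instance of Bayesian algorithm execution (BAX) [2], in which one infers the output of a base algorithm from a few adaptively chosen evaluations.

Cheng, Astudillo, Desautels and Yue [1] proposed a simple method for such tasks. Their PS-BAX runs the base algorithm on one posterior sample and evaluates the most uncertain point of the resulting *target set*. They prove consistency on finite domains for *complement-independent* targets, meaning that two functions have the same target whenever they agree on the union of their targets. They also show that consistency can fail without this condition.

Local optimization is their first application, and their theorem does not cover it. Changing the function partway along a gradient trajectory can send the optimizer to another maximum without changing any value near either maximum. This raises a question: *can a method that evaluates only sampled endpoints learn the route that decides between them, and at what cost?*

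We show that it can, and that the cost is exponential. Our contributions are the following.

- We prove that the evaluations trace out the entire gradient trajectory, which implies consistency (Theorem 1).
- We prove that error $\varepsilon$ requires $\exp(\varepsilon^{-c})$ evaluations for some $c>0$. For finite running times, we prove an upper bound of the same form (Theorem 2).
- We prove that using the trajectory as the target set gives polynomial rates. For finite running times the exponent is dimension-free and, with noise, better than that of uniform sampling when $d>2\nu+2$ (Theorem 3).

## 2 Related Work

Neiswanger et al. [2] introduced BAX and proposed acquiring information about the execution path of the base algorithm. Stenger et al. [3] developed this idea for local optimization, choosing evaluations from sampled descent sequences by an entropy criterion. They also tested *local Thompson sampling*, which evaluates the endpoint of one sampled descent, and found it worse empirically. The idea of evaluating along the path belongs to these works. To our knowledge, neither consistency of the endpoint rule nor a rate separation between endpoint and path rules has been proved.

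Convergence theory for local Bayesian optimization [4, 5] concerns stationarity and local regret of gradient-estimation methods. It does not address which optimum a prescribed optimizer reaches. The regret bounds for Thompson sampling in [6, 7] rely on maximizing each sample globally. Russo [8] explains that Thompson sampling explores too little for best-arm identification. The effect we find is related, but here the neglected points are not even contenders for the answer.

We use several standard tools: exchangeability of the truth and a posterior sample [6], the comparison argument for evolution variational inequalities [9], bump-function lower bounds [10], and the elliptical potential argument [11].

## 3 Gradient Ascent via Posterior Sampling

**Problem Setting.** To avoid boundary effects, let $\mathbb X=(\mathbb R/2\pi\mathbb Z)^d$, with distance $|x-x'|$. The base algorithm follows the gradient flow

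$$\dot\gamma_f(t)=\nabla f(\gamma_f(t)),\qquad \gamma_f(0)=0,$$

for a time $T\in(0,\infty]$. Its endpoint and its path are

$$\mathcal O_T(f)=\gamma_f(T),\qquad \Gamma_T(f)=\{\gamma_f(t):0\le t\le T\},$$

where $\gamma_f(\infty)$ is the limit of the flow. The goal is to estimate $\mathcal O_T(f)$.

**Probabilistic Model.** The prior is a centered stationary Gaussian process whose Fourier coefficient at $m\in\mathbb Z^d$ has variance comparable to $(1+|m|^2)^{-\nu-d/2}$, with $\nu>2$. This includes the periodized Matérn-5/2 kernel. We observe $y_n=f(x_n)+\epsilon_n$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Let $\mathcal D_n$ be the first $n$ observations, $\mathbf P_n$ the posterior, and $\sigma_n(x)$ the posterior standard deviation of $f(x)$.

**Endpoint and Path PS-BAX.** The algorithm of [1] can be run with either of two target sets.

> **Algorithm 1.** For $n=0,1,2,\dots$
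> 1. Draw $\tilde f_n\sim\mathbf P_n$.
> 2. Set $X_n=\{\mathcal O_T(\tilde f_n)\}$ (*endpoint PS-BAX*) or $X_n=\Gamma_T(\tilde f_n)$ (*path PS-BAX*).
> 3. Evaluate $f$ at $x_{n+1}\in\arg\max_{x\in X_n}\sigma_n(x)$.

Both versions run the base algorithm once per iteration. We compare them with *Random*, which evaluates independent uniform points.

**Performance Metric.** We use the Bayes risk

$$R_n=\inf_{\hat x_n}\mathbf E\,|\hat x_n-\mathcal O_T(f)|,$$

where $\hat x_n$ ranges over possibly randomized estimators based on $\mathcal D_n$.

For $T=\infty$, our upper bounds exclude nearly degenerate functions. Fix $0<\alpha<\min\{1,\nu-2\}$. Let $\|f\|$ be the maximum of the sup norms of $f,\nabla f,\nabla^2f$ and the $\alpha$-Hölder constant of $\nabla^2f$, using operator norms for matrices. With $s_{\min}$ the least singular value, put

$$\mathcal M_\lambda=\{f:\ \|f\|\le1/\lambda,\ \ |\nabla f|+s_{\min}(\nabla^2f)\ge\lambda\text{ everywhere}\}.$$

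The prior probability of $\mathcal M_\lambda$ tends to one as $\lambda\downarrow0$. Define $R_n^\lambda$ like $R_n$, with the loss multiplied by $\mathbf 1\{f\in\mathcal M_\lambda\}$.

**Discussion.** Suppose a small ball on the trajectory contains few evaluations. A posterior sample may then have a spurious local maximum there, which captures the flow and causes an evaluation. This is how the endpoint rule explores the path.

That exploration ends too early. Once two nearby groups of evaluations show that $f$ is increasing, posterior samples almost never stop there. Yet the gradient *across* the trajectory may still be poorly known, and it is this component that steers the flow.

**Convergence of Endpoint PS-BAX.** The endpoint is not complement-independent, as the construction in Lemma 8 shows for $d\ge2$. Our first result is that consistency holds regardless. All proofs are in the appendices.

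**Theorem 1.** *Let $d\ge1$ and $T\in(0,\infty]$. Under endpoint PS-BAX, almost surely, every point of $\Gamma_T(f)$ is an accumulation point of $(x_n)$, and the posterior law of $\mathcal O_T(f)$ converges weakly to the point mass at its true value.*

**Theorem 2.** *Let $d\ge2$ and use endpoint PS-BAX.*

*(a) If $T<\infty$, then*
$$(\log n)^{-\nu/2-o(1)}\le R_n\le(\log n)^{-1/(4\nu-4)+o(1)}.$$

*(b) If $T=\infty$, there is $\lambda_0>0$ such that*
$$\inf_{\hat x_n}\mathbf P\big(f\in\mathcal M_{\lambda_0},\ |\hat x_n-\mathcal O_\infty(f)|\ge\tfrac14\big)\ge(\log n)^{-\nu/2-o(1)}.$$
*Conversely, for each $\lambda>0$ there is $c_\lambda>0$ with $R_n^\lambda=O((\log n)^{-c_\lambda})$.*

**Convergence of Path PS-BAX.** The path is complement-independent, even though the flow uses derivatives that values on a curve do not determine. Lemma 1 is a quantitative form of this fact, and it leads to polynomial rates.

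**Theorem 3.** *Let $d\ge1$.*

*(a) If $T<\infty$, path PS-BAX satisfies $R_n\le n^{-\nu/(4\nu+2)+o(1)}$.*

*(b) If $T<\infty$, Random satisfies $R_n=O(n^{-c})$ for some $c>0$. If also $d\ge2$ and $\sigma>0$, it satisfies $R_n\ge n^{-\nu/(2\nu+d)-o(1)}$.*

*(c) If $T=\infty$, then for each $\lambda>0$ both methods satisfy $R_n^\lambda=O(n^{-c_\lambda})$ for some $c_\lambda>0$.*

Constants and $o(1)$ terms may depend on the prior, $d$, $\sigma$ and $T$. Inverting the bounds gives the following.

**Corollary 1.** *Let $\nu=5/2$ and $d\ge2$. For every $T$, endpoint PS-BAX needs at least $\exp(\varepsilon^{-4/5+o(1)})$ evaluations to reach $R_n\le\varepsilon$. For finite $T$, path PS-BAX needs at most $\varepsilon^{-24/5-o(1)}$.*

## 4 Conclusion

Evaluating sampled endpoints eventually reveals the whole gradient trajectory, but it takes exponentially many evaluations to do what uniform sampling does in polynomially many. The choice of target set therefore matters even when both choices give a consistent method.

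We have not determined the exact power of $\log n$ in Theorem 2, and our upper rates for $T=\infty$ hold only on the sets $\mathcal M_\lambda$. The results concern exact gradient flow from one fixed start under a well-specified prior. They do not cover discrete steps, restarts or analytic kernels, so they make no direct prediction about the experiments in [1, 3].

## A Notation and Auxiliary Results

The positive constants $c,C$ may change between occurrences. Trajectories are lifted to $\mathbb R^d$ when we subtract them. For any sampling rule, $\tilde f_n$ denotes a posterior draw. Thus $f$ and $\tilde f_n$ are i.i.d. given $\mathcal D_n$, and each has the prior as its marginal law.

We use the following standard facts; see [12] for Gaussian measures and [13, Ch. 6] for nondegeneracy.

**(F1)** We have $\mathbf P(\|f\|>u)\le Ce^{-cu^2}$. Every $\|\cdot\|$-ball around a trigonometric polynomial has positive probability. The vector $\nabla f(0)$ has a bounded density. Almost surely all critical points are nondegenerate, so $\gamma_f(\infty)$ exists.

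**(F2)** The prior's Cameron–Martin space $H$ is the Sobolev space $H^{\nu+d/2}$. It embeds in $C^\beta$ for noninteger $\beta<\nu$. For fixed smooth $\chi$ supported in the unit ball and $r\le1$, we have $\|\chi((\cdot-z)/r)\|_H\le Cr^{-\nu}$.

**(F3)** The posterior is Gaussian with Cameron–Martin norm
$$\|g\|_n^2=\|g\|_H^2+\sigma^{-2}\sum_{i\le n}g(x_i)^2.$$
For $\sigma=0$, the last term is zero if every $g(x_i)$ vanishes and infinite otherwise. A linear functional $\ell(f)$ has posterior standard deviation $\sup\{\ell(g):\|g\|_n\le1\}$. The posterior law of $f-g$ has density $\exp(-W-\|g\|_n^2/2)$ relative to that of $f$, where $W\sim\mathcal N(0,\|g\|_n^2)$ under $\mathbf P_n$.

By (F3) and Cauchy–Schwarz, every measurable set $E$ of functions satisfies
$$\mathbf P_n(f\in E+g)\ge e^{-\|g\|_n^2}\,\mathbf P_n(f\in E)^2.\tag{1}$$
Also, the average of $f$ over $m$ past evaluation points has posterior standard deviation at most $\sigma/\sqrt m$. Since $H$ embeds in $C^1$,
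$$\sigma_n(x)\le C\rho+\sigma/\sqrt m\quad\text{if }B(x,\rho)\text{ contains }m\ge1\text{ evaluations}.\tag{2}$$

**Lemma 1.** *Suppose $f,\tilde f$ have Hessians bounded by $L$, and $|f-\tilde f|\le\eta$ on $\Gamma_S(f)\cup\Gamma_S(\tilde f)$. Then $|\gamma_f(t)-\gamma_{\tilde f}(t)|^2\le4\eta te^{2Lt}$ for finite $t\le S$.*

*Proof.* Write $x=\gamma_f(t)$ and $y=\gamma_{\tilde f}(t)$. Taylor's theorem gives
$$\langle\nabla f(x),x-y\rangle\le f(x)-f(y)+\tfrac L2|x-y|^2,$$
$$\langle\nabla\tilde f(y),y-x\rangle\le\tilde f(y)-\tilde f(x)+\tfrac L2|x-y|^2.$$
Adding them yields $\frac{d}{dt}|x-y|^2\le4\eta+2L|x-y|^2$. Apply Grönwall's inequality. ∎

Given a horizon $S$, let $s_n$ and $\tilde s_n$ be the maxima of $\sigma_n$ on $\Gamma_S(f)$ and $\Gamma_S(\tilde f_n)$. They are exchangeable, and $s_n$ is nonincreasing in $n$.

**Lemma 2.** *Let $S<\infty$, $\eta>0$, $u\ge1$ and $L=\max\{\|f\|,\|\tilde f_n\|\}$. Outside an event of probability at most $C(1+\eta^{-d})e^{-cu^2}$, we have $L\le u$ and*
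$$\max\{s_n,\tilde s_n\}\le\eta\ \Longrightarrow\ \max_{t\le S}|\gamma_f(t)-\gamma_{\tilde f_n}(t)|\le\sqrt{12\eta uS}\,e^{LS}.$$

*Proof.* Given $\mathcal D_n$, take a maximal $\eta$-separated subset of $\{\sigma_n\le\eta\}$. It has at most $C(1+\eta^{-d})$ points. At each of them, $|f-\tilde f_n|>\eta u$ has conditional probability at most $2e^{-u^2/4}$. If none of these events occurs and $L\le u$, then $|f-\tilde f_n|\le3\eta u$ on $\{\sigma_n\le\eta\}$. Use (F1) and Lemma 1. ∎

The next two lemmas handle $T=\infty$. Their constants depend on $\lambda$.

**Lemma 3.** $\mathbf E\big[|\gamma_f(S)-\gamma_f(\infty)|;\,f\in\mathcal M_\lambda\big]\le Ce^{-cS}$ *for all $S\ge0$.*

*Proof.* Let $\Phi_t$ be the flow of a fixed $f\in\mathcal M_\lambda$. The prior and $\mathcal M_\lambda$ are translation invariant, so it suffices to bound $\int|\Phi_S(x)-\Phi_\infty(x)|\,dx$ uniformly in $f$.

Choose $\rho=\rho(\lambda)<1/2$ so that, for every critical point $p$, the Hessian is within $\lambda/2$ of $\nabla^2f(p)$ on $B(p,2\rho)$. There $|\nabla f(x)|\ge\lambda|x-p|/2$, so there are at most $C$ critical points. By the quantitative inverse function theorem, $|\nabla f|\ge c$ outside the balls $B(p,\rho)$.

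Divide a trajectory into successive *visits* and the intervals between them. A visit starts when the trajectory is in some $\bar B(p,\rho)$ and ends when it leaves $B(p,2\rho)$. Each completed visit increases $f$ by at least $\lambda\rho^2/2$. Hence there are at most $C$ visits, and the total time outside visits is at most $C$. A visit to a local maximum never ends, and the distance to that maximum decays at least as fast as $e^{-\lambda t/2}$.

Suppose $p$ is not a maximum, and let $J$ be the matrix sign of $\nabla^2f(p)$. For the difference $\Delta$ of two trajectories in $B(p,2\rho)$, the quantity $Q=\langle\Delta,J\Delta\rangle$ satisfies $\dot Q\ge\lambda|\Delta|^2\ge\lambda Q$. If $\Delta(0)$ is an eigenvector with positive eigenvalue and both trajectories remain in the ball for time $\tau$, then $|\Delta(0)|\le4\rho e^{-\lambda\tau/2}$. By Fubini's theorem, the set $W_\tau$ of points that remain in some such ball for time $\tau$ has volume at most $Ce^{-\lambda\tau/2}$.

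The Jacobian of $\Phi_{-j}$ is at most $e^{dj/\lambda}$. For a large constant $A$ and any $v\ge0$, the set $\bigcup_{j=0}^\infty\Phi_{-j}(W_{Aj+v})$ therefore has volume at most $Ce^{-\lambda v/2}$. For a starting point outside this set, a visit to a nonmaximum that begins at time $s$ ends by time $(A+1)\lceil s\rceil+v$. A visit to a maximum thus begins by time $C(1+v)$. Take $v$ to be a small multiple of $S$. ∎

**Lemma 4.** *Let $T=\infty$, let $\eta$ be small, and set $S=\frac\lambda4\log(1/\eta)$. Then*
$$(R_n^\lambda)^2\le C\eta^c+C\,\mathbf P(f\in\mathcal M_\lambda,\ s_n>\eta).$$

*Proof.* Put $q=\mathbf P_n(f\in\mathcal M_\lambda)$ and
$$Z=\mathbf E_n\big[|\mathcal O_\infty(f)-\mathcal O_\infty(\tilde f_n)|;\ f,\tilde f_n\in\mathcal M_\lambda\big]\le Cq^2.$$
Use as estimator the endpoint of a posterior draw conditioned to lie in $\mathcal M_\lambda$. Its conditional restricted risk is $Z/q\le C\sqrt Z$; when $q=0$, any estimator has zero restricted risk. So $(R_n^\lambda)^2\le C\,\mathbf EZ$.

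Compare both endpoints with the positions at time $S$. Lemma 3 contributes $Ce^{-cS}$. Lemma 2, with $u=\log(1/\eta)$ and $e^{LS}\le\eta^{-1/4}$, contributes $C\eta^{1/4}\log(1/\eta)$ unless $\max\{s_n,\tilde s_n\}>\eta$. Exchangeability bounds that last case by the stated probability term. ∎

## B Proofs of Theorems 1, 2 and 3

### B.1 Proof of Theorem 1

Fix $0<b<1/(2\nu-2)$ and set
$$h=(\log n)^{-b},\qquad u=(\log(1/h))^{2/3}.$$
Then $e^{Cu}=h^{-o(1)}$, while $e^{-cu^2}$ is eventually smaller than every power of $h$.

Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, constant near zero, and zero on $[1,\infty)$, with $\chi'(1/2)=-2$. Define the trap $\phi_z(x)=uh\,\chi(|x-z|/h)$. Let $E_z$ be the set of $f$ such that $\|f\|\le u$, $|\nabla f(z)|\ge\sqrt h/2$, and $|\gamma_f(t)-z|\le h/10$ for some finite $t\le T$.

**Lemma 5.** *For large $n$ and $f\in E_z$, the trajectory of $f+\phi_z$ remains in $B(z,2h)$ from some finite time $t_0\le T$ onward.*

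*Proof.* Let $v=\nabla f(z)$. For large $n$, we have $|\nabla f-v|\le5uh\le|v|/100$ on $B(z,5h)$. Let $t_0$ be the first time that $\gamma_f$ lies in $\bar B(z,h)$.

During the next $3h/|v|$ units of time, $\gamma_f$ stays within $0.03h$ of straight motion with velocity $v$. Meanwhile $f$ increases by at least $2.9h|v|$, which exceeds its oscillation on $\bar B(z,h)$. The trajectory can never return to that ball, so its passage within $h/10$ of $z$ occurs in this interval. Decompose the position relative to $z$ into a coordinate $\xi_\parallel$ along $v$ and an orthogonal part $\xi_\perp$. At time $t_0$, it follows that
$$-h\le\xi_\parallel\le h/10,\qquad|\xi_\perp|\le h/5.$$

The trajectory of $f+\phi_z$ agrees with $\gamma_f$ up to $t_0$, and $\nabla\phi_z$ points toward $z$. While $\xi_\parallel<0$, the perturbed trajectory therefore has $\dot\xi_\parallel\ge0.99|v|$, and $|\xi_\perp|$ grows at rate at most $0.01|v|$. Hence it is in $B(z,h/2)$ at time $t_0$, or reaches that ball without leaving $B(z,2h)$. It cannot exit $B(z,h/2)$, because the outward derivative of $f+\phi_z$ on the boundary is at most $u-2u<0$. ∎

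**Lemma 6.** *Under endpoint PS-BAX, for large $n$, the following holds with probability at least $1-h$. For every finite $t\le T$ with $|\nabla f(\gamma_f(t))|\ge\sqrt h$, the ball $B(\gamma_f(t),3h)$ contains one of $x_1,\dots,x_n$, and $\sigma_n(\gamma_f(t))\le C_1h$, where $C_1\ge1$ is a constant.*

*Proof.* Fix $z$. Let $N_k$ count the first $k$ evaluations that lie in $B(z,2h)$, and let $m=\lfloor\sigma^2/h^2\rfloor+1$. On $\{N_k<m\}$, (F2) and (F3) give
$$\|\phi_z\|_k^2\le K:=Cu^2h^{2-2\nu}=o(\log n).$$
At most $m$ rounds add an evaluation to the ball while $N_k<m$. Lemma 5, inequality (1) and Jensen's inequality give
$$
\begin{aligned}
m&\ge\sum_{k<n}\mathbf P\big(N_k<m,\ x_{k+1}\in B(z,2h)\big)\\
&\ge e^{-K}\sum_{k<n}\mathbf E\big[\mathbf 1\{N_k<m\}\,\mathbf P_k(f\in E_z)^2\big]\\
&\ge ne^{-K}\,\mathbf P(N_n<m,\ f\in E_z)^2.
\end{aligned}
$$
Thus $\mathbf P(N_n<m,f\in E_z)\le n^{-1/2+o(1)}$. Take a union bound over an $h/10$-net of size $Ch^{-d}$, and exclude $\|f\|>u$. The total failure probability is at most $h$.

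On the remaining event, each $\gamma_f(t)$ in the statement is within $h/10$ of a net point $z$, and $f\in E_z$. It therefore has at least $m$ evaluations within distance $3h$. Apply (2). ∎

*Proof of Theorem 1.* Along the flow,
$$|\nabla f(\gamma_f(t))|\ge|\nabla f(0)|\,e^{-\|f\|t},\tag{3}$$
and $\nabla f(0)\ne0$ almost surely. The events of Lemma 6 have probability tending to one, so almost surely infinitely many of them occur. Hence $\Gamma_T(f)$ lies in the closure of the set of evaluation points. Since $\Gamma_T(f)$ has no isolated points, the first claim follows.

Fix a finite $S\le T$. By (3), (F1) and Lemma 6,
$$\mathbf P(s_n>C_1h)\le2h+C\sqrt h\,e^{uS}=h^{1/2-o(1)}.$$
The same bound holds for $\tilde s_n$, so Lemma 2 yields
$$\mathbf E|\gamma_f(S)-\gamma_{\tilde f_n}(S)|\le h^{1/2-o(1)}.\tag{4}$$
It follows that $\mathbf E|\mathcal O_T(f)-\mathcal O_T(\tilde f_n)|\to0$. For $T=\infty$, add $2\mathbf E|\gamma_f(S)-\gamma_f(\infty)|$ to (4), let $n\to\infty$, and then let $S\to\infty$.

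For continuous $F:\mathbb X\to\mathbb R$, we obtain
$$\mathbf E\operatorname{Var}_nF(\mathcal O_T(f))=\tfrac12\mathbf E\big[F(\mathcal O_T(f))-F(\mathcal O_T(\tilde f_n))\big]^2\to0.$$
The bounded martingale $\mathbf E_nF(\mathcal O_T(f))$ therefore converges almost surely to $F(\mathcal O_T(f))$. A countable dense family of such $F$ gives weak convergence. ∎

### B.2 Proof of Theorem 2

For the lower bounds, consider
$$f_0(z)=\sin z_1-\cos2z_2+\sum_{i\ge3}\cos z_i,\qquad U=\{f:\|f-f_0\|\le\kappa\},$$
where $\kappa\le1/50$ is a sufficiently small constant. The critical points of $f_0$ are nondegenerate, so we may assume that the ball of radius $2\kappa$ around $f_0$ lies in some $\mathcal M_{\lambda_0}$. For small $r$ and $f\in U$, we have $|\nabla f-e_1|\le2\kappa$ on $B(0,10r)$.

Define three cells $B_j=B(jre_1,r/4)$, $j=1,2,3$. Let $G$ be the event that some cell contains at most $\sigma^2r^{-2\nu}$ of the first $n$ evaluations.

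**Lemma 7.** *Under endpoint PS-BAX, if $r=c_0/\sqrt{\log n}$ with $c_0$ small enough, then $\mathbf P(f\in U,\ G^c)\le C/n$.*

*Proof.* Let $m=\lfloor C_2\sigma^2r^{-2}\log n\rfloor+1$, with $C_2$ large. Since $\nu>2$, we have $m-1\le\sigma^2r^{-2\nu}$ for large $n$. On $G^c$, some round $k<n$ must therefore place $x_{k+1}$ in a cell when two cells $B_i,B_j$, $i<j$, already contain at least $m$ evaluations each. We show that, for each $k$, this happens together with $f\in U$ with probability at most $3n^{-2}$.

Choose such a pair using $\mathcal D_k$. Let $\ell(g)$ be the average of $g$ over the evaluations in $B_j$ minus its average over those in $B_i$. Given $\mathcal D_k$, the variable $\ell(f-\tilde f_k)$ is centered Gaussian with variance at most $8\sigma^2/m$. Outside an event of probability $3n^{-2}$,
$$|\ell(f-\tilde f_k)|\le r/10,\qquad\|\tilde f_k\|\le C_3\sqrt{\log n},$$
where $C_3$ depends only on the prior. Fix $c_0$ so that $10c_0C_3\le10^{-4}$.

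Points of $B_j$ and $B_i$ differ by at least $r/2$ in the first coordinate and are at most $5r/2$ apart. For $f\in U$, this gives $\ell(f)\ge0.4r$, so $\ell(\tilde f_k)\ge0.3r$. By the mean value theorem, $|\nabla\tilde f_k|\ge0.12$ somewhere in $B(0,4r)$. Thus $v=\nabla\tilde f_k(0)$ satisfies $|v|\ge0.1$, and $|\nabla\tilde f_k-v|\le|v|/1000$ on $B(0,10r)$.

By time $6r/|v|\le60r<T$, the sampled flow has increased $\tilde f_k$ by more than $5r|v|$. On $B(0,4r)$, however, $\tilde f_k\le\tilde f_k(0)+4.1r|v|$. So the endpoint $x_{k+1}$ lies in none of the cells. ∎

Next we show that a small bump in any one of the cells can change the endpoint.

**Lemma 8.** *Fix $\beta>\nu$ and put $a=r^\beta$. For small $r$, there are a set $E\subset U$ and functions $\psi_j$ supported in $B_j$, with $|\psi_j|\le Ca$ and $\|\psi_j\|_H\le Car^{-\nu}$, such that for all $f\in E$ and $j=1,2,3$,*
$$f+\psi_j\in\mathcal M_{\lambda_0},\qquad|\mathcal O_T(f+\psi_j)-\mathcal O_T(f)|\ge\delta.$$
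*If $T<\infty$, then $\delta=ca$ and $E=U$. If $T=\infty$, then $\delta=1/2$ and $\mathbf P(f\in E)\ge ca$.*

*Proof.* Let $\omega$ be smooth, even, constant near zero and supported in $(-1/4,1/4)$, with integral one. Put $\chi_0(z)=z_2\,\omega(|z|)$ and $\psi_j(z)=a\chi_0(z/r-je_1)$. The bound in $H$ follows from (F2). Since $\|\psi_j\|\le Car^{-2-\alpha}\to0$, we have $f+\psi_j\in\mathcal M_{\lambda_0}$ for $f\in U$.

*Step 1: the bump acts as a shift of the starting point.* Let $f\in U$ and $y=\gamma_{f+\psi_j}$. On $[0,4r]$, we have $|\dot y-e_1|\le3\kappa$, so $|y(t)-te_1|\le12\kappa r$. Since $\nabla\chi_0(te_1)=\omega(t)e_2$,
$$\Big|\int_0^{4r}\nabla\psi_j(y(t))\,dt-ae_2\Big|\le48\kappa a\sup|\nabla^2\chi_0|\le a/20$$
for small enough $\kappa$.

Let $w$ be the trajectory of $f$ with $w(4r)=y(4r)$. Grönwall's inequality backward in time gives $|w-y|\le Ca$ on $[0,4r]$. Integrating the difference of the two equations gives
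$$|w(0)-ae_2|\le a/20+Car\le a/10.\tag{5}$$
At $y(4r)$, the value of $f+\psi_j$ is at least $f(0)+4r(1-3\kappa)^2>f(0)+3.5r$. On $B_j$, it is at most $f(0)+3.38r+Ca$. So $y$ never returns to $B_j$, and $y(t)=w(t)$ for $t\ge4r$.

For finite $T$, (5) and Grönwall's inequality give $ca\le|w(T)-\gamma_f(T)|\le Ca$ for the lifted trajectories. For small $r$ this is also their distance on the torus, which proves the finite case.

*Step 2: monotonicity of the destination.* Let $T=\infty$. For $z$ in the slab $\{|z_2|<1/4\}$, set $\operatorname{side}_f(z)=\pm$ if its trajectory leaves through $z_2=\pm1/4$, and $0$ if it never leaves. Since $\partial_2f_0=2\sin2z_2$, the two regions $\{1/4\le\pm z_2\le\pi-1/4\}$ are forward invariant for $f\in U$. Opposite sides therefore give endpoints at distance at least $1/2$.

In the slab, $\nabla^2f_0$ is diagonal, its second entry exceeds $3.5$, and its other entries are at most $1$. For the difference $\Delta=(\Delta_2,\Delta_\perp)$ of two trajectories in the slab, put $Q=\Delta_2^2-|\Delta_\perp|^2$. While $Q>0$,
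$$\tfrac12\dot Q\ge3.5\Delta_2^2-|\Delta_\perp|^2-\kappa|\Delta|^2\ge2Q.$$
If initially $\Delta_2>|\Delta_\perp|$, then $\Delta_2$ stays positive and $Q$ grows exponentially until one trajectory exits. Either the upper one exits at the top or the lower one exits at the bottom. Hence
$$(z'-z)_2>|(z'-z)_\perp|\ \text{ and }\ \operatorname{side}_f(z)\ne-\quad\Longrightarrow\quad\operatorname{side}_f(z')=+.\tag{6}$$
Define
$$E=\{f\in U:\operatorname{side}_f(0)=-,\ \operatorname{side}_f(ae_2/2)\ne-\}.$$
For $f\in E$, (5) and (6) give $\operatorname{side}_f(w(0))=+$. This is the required separation.

*Step 3: the probability of $E$.* Choose $0<\theta\le1/10$ so that $\|f_0(\cdot+te_2)-f_0\|\le\kappa/2$ for $|t|\le2\theta$. Let $U'$ be the ball of radius $\min\{\kappa/2,\theta\}$ around $f_0$. For $f\in U'$ and $\theta\le|t|\le2\theta$, the value of $\operatorname{side}_f(te_2)$ is the sign of $t$.

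Scanning the multiples of $ae_2/2$, we find an integer $k$ with $|k|a/2\le2\theta$ and $f(\cdot+kae_2/2)\in E$. Stationarity and a union bound give
$$0<\mathbf P(f\in U')\le(8\theta/a+1)\,\mathbf P(f\in E).\qquad∎$$

*Proof of Theorem 2.* On $G$, use $\mathcal D_n$ to choose a cell $B_j$ with at most $\sigma^2r^{-2\nu}$ evaluations, and write $\psi=\psi_j$. Then $\|\psi\|_n^2\le Cr^{2(\beta-\nu)}$. The density in (F3) is at least $1/2$ outside an event of posterior probability $\zeta=\exp(-cr^{-2(\beta-\nu)})$. Hence, for every measurable $A$,
$$\mathbf P_n(f\in A+\psi)\ge\tfrac12\big(\mathbf P_n(f\in A)-\zeta\big).$$

Fix an estimator and condition on its randomization. Let
$$V=\{g\in\mathcal M_{\lambda_0}:|\hat x_n-\mathcal O_T(g)|\ge\delta/2\}.$$
Lemma 8 gives $(E\setminus V)+\psi\subset V$. On $G$, it follows that $\mathbf P_n(f\in E)\le3\mathbf P_n(f\in V)+\zeta$. Taking expectations, we obtain for any sampling rule
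$$3\,\mathbf P(f\in V)\ge\mathbf P(f\in E)-\mathbf P(f\in U,G^c)-\zeta.\tag{7}$$
With $r$ as in Lemma 7, we have $a\asymp(\log n)^{-\beta/2}$, and the last two terms are $o(a)$. Since $\beta>\nu$ is arbitrary, both lower bounds follow from Lemma 8.

For the upper bound in (a), use the estimator $\mathcal O_T(\tilde f_n)$, apply (4) with $S=T$, and let $b\uparrow1/(2\nu-2)$.

For (b), apply Lemma 4 with $\eta=C_1h$. On $\mathcal M_\lambda$, (3) gives $|\nabla f(\gamma_f(t))|\ge h^{1/4}|\nabla f(0)|$ for $t\le S$. By Lemma 6 and (F1),
$$\mathbf P(f\in\mathcal M_\lambda,\ s_n>\eta)\le h+Ch^{1/4}.$$
Thus $R_n^\lambda\le Ch^c$. ∎

### B.3 Proof of Theorem 3

We first count how often a small ball can be evaluated at a point of large uncertainty. Fix a noninteger $\beta\in(2,\nu)$.

**Lemma 9.** *For large $n$ and $0<\eta\le2\sup\sigma_0$, a ball of radius $(\eta/\log n)^{1/\beta}$ contains at most $C\eta^{-2}\log n$ evaluations $x_{k+1}$ with $k<n$ and $\sigma_k(x_{k+1})>\eta$.*

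*Proof.* List these evaluations in order as $z_1,\dots,z_N$. By (F3), there are functions $g_i$ with
$$\|g_i\|_H\le1,\qquad\sum_{j<i}g_i(z_j)^2\le\sigma^2,\qquad g_i(z_i)>\eta.$$
Write the degree-$\lfloor\beta\rfloor$ Taylor polynomial of $g_i$ at the center as $\langle\theta_i,p(z)\rangle$, where $p$ is the vector of monomials. On the ball, $|p|\le C$. By (F2), $|\theta_i|\le C$ and the remainder is at most $\tau=C\eta/\log n\le\eta/2$.

Put $V_i=I+\sum_{j<i}p(z_j)p(z_j)^\top$ and $q_i=p(z_i)^\top V_i^{-1}p(z_i)\le C$. Cauchy–Schwarz gives
$$\eta^2/4\le(\theta_i^\top V_i\theta_i)\,q_i\le C(1+N\tau^2)\,q_i.$$
Moreover,
$$\sum_iq_i\le C\sum_i\log(1+q_i)=C\log\det V_{N+1}\le C\log n.$$
Thus $N\eta^2\le C\log n+CN\eta^2/\log n$. For large $n$, the last term can be absorbed on the left. ∎

*Proof of Theorem 3(a).* Take $S=T$, so that $\tilde s_k=\sigma_k(x_{k+1})$. Call the numbers $2^j/n\le2\sup\sigma_0$, $j\ge0$, *levels*. Apply Lemma 2 with $u=(\log n)^{2/3}$ to every level and every $k\le n$. All its conclusions hold together with probability at least $1-n^{-2}$.

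On this event, fix a level $\eta$ and consider the rounds $k<n$ with
$$s_k\le\tilde s_k\in(\eta/2,\eta].$$
In each such round, $x_{k+1}$ is within $n^{o(1)}\sqrt\eta$ of the true path, whose length is at most $uT$. Since $\sqrt\eta\le C\eta^{1/\beta}$, this tube is covered by $n^{o(1)}\eta^{-1/\beta}$ balls of radius $(\eta/(2\log n))^{1/\beta}$. By Lemma 9, there are at most $n^{o(1)}\eta^{-2-1/\beta}$ such rounds.

Now sum over the levels above a given level $\eta$. Monotonicity of $s_k$ and exchangeability give
$$n\,\mathbf P(s_n>\eta)\le\sum_{k<n}\mathbf P(s_k>\eta)\le2\sum_{k<n}\mathbf P(\tilde s_k\ge s_k,\ \tilde s_k>\eta)\le n^{o(1)}\eta^{-2-1/\beta}.$$
Let $\eta_0$ be a level comparable to $n^{-\beta/(2\beta+1)}$. Use the estimator $\mathcal O_T(\tilde f_n)$, and apply Lemma 2 at the smallest level that is at least $\max\{\eta_0,s_n,\tilde s_n\}$. This yields
$$R_n\le n^{o(1)}\Big(\sqrt{\eta_0}+\frac1n\sum_{\text{levels }\eta\ge\eta_0}\eta^{-3/2-1/\beta}\Big)\le n^{-\beta/(4\beta+2)+o(1)}.$$
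Let $\beta\uparrow\nu$. ∎

*Proof of Theorem 3(b) and (c).* Set $\eta=n^{-1/(d+3)}$. Under Random, each ball of radius $\eta$ receives $c\eta^{-3}$ evaluations in expectation. A Chernoff bound over an $\eta$-net, together with (2), gives $\sup\sigma_n\le C\eta$ with probability $1-O(1/n)$. Lemma 2 with $u=(\log n)^{2/3}$ gives the upper bound in (b), and Lemma 4 gives (c) for Random.

For path PS-BAX with $T=\infty$, cover the whole torus by the balls of Lemma 9. At most $n^{o(1)}\eta^{-2-d/2}$ rounds have $\sigma_k(x_{k+1})>\eta$. With $S=\infty$, this variable has the same law as $s_k$, so
$$\mathbf P(s_n>\eta)\le n^{-1+o(1)}\eta^{-2-d/2}\le n^{-c}.$$
The bound remains true for finite $S$, and Lemma 4 completes (c).

For the lower bound in (b), apply (7) with $r=c_1n^{-1/(2\nu+d)}$. For small enough $c_1$, Markov's inequality gives
$$\mathbf P(G^c)\le C\sigma^{-2}nr^{d+2\nu}\le\tfrac12\mathbf P(f\in U).$$
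Lemma 8 and (7) then give $R_n\ge cr^{\beta'}$ for every fixed $\beta'>\nu$ and all large $n$. ∎
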